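# A critical dimension for the turnpike property of terminal functionals in spatially distributed systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

An infinite horizon control problem is studied for reaction–diffusion–advection inclusions on $\mathbb R^d$ with constant transport coefficients. The right-hand side belongs to the class $\mathcal A$ of Mammadov and Evans, and the objective is the lower limit of a quasi-concave utility at the worst location. No bounded solution does better than the best stationary point, but optimal solutions need not converge to it. Assuming that this point is unique and interior, and that smoothness, curvature and non-degeneracy conditions hold there, we show that the turnpike property holds if and only if an explicit integer $N$ is at most $4$. We also find the exact order of the largest deviation of $\varepsilon$-optimal solutions. For pure diffusion in general position, with at least two state variables, the criterion is $d\le 2$, and for statistical convergence it is $d\le4$.

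*Keywords:* turnpike property, differential inclusions, terminal functional, reaction–diffusion systems, Fujita exponent

*2020 MSC:* 49J21, 35K57, 35B53, 35R70

## 1. Introduction

This paper asks whether the turnpike theorem for terminal functionals remains true when the state is spread over space. The theorem says that a trajectory maximizing the lower limit of utility converges to the best stationary point. It grew out of a model of air pollution [13], yet its state has no location, so nothing diffuses or is carried by the wind.

Turnpike theory for partial differential equations has been developed mainly for integral functionals; see [17, 18] and the surveys [6, 19]. The same is true of spatial models of growth and pollution [2, 10]. For discounted integrals, diffusion is known to be able to destabilize an optimal steady state [3].

Terminal functionals and the class $\mathcal A$ of multi-valued mappings go back to Mamedov [13]. Mammadov and Evans [15] proved that, for differential inclusions of this class and quasi-concave utilities, no bounded solution does better than the best stationary point. They also proved that all optimal solutions converge to that point if it is unique and the utility is strictly quasi-concave. In discrete time, statistical convergence is obtained in [14]. Leonetti and Caprio [12] extend this to normed spaces, assuming compactness of the path and the existence of a separating linear functional. Neither is available a priori on an unbounded habitat.

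We let the state depend on a location $\xi\in\mathbb R^d$, add diffusion and advection with arbitrary constant matrices, and evaluate utility at the worst location. The upper bound of [15] always survives. The convergence theorem survives for spatially periodic solutions of parabolic systems.

On the whole space the answer is different. We consider *regular* problems, for which the data are smooth, suitably curved and non-degenerate at a unique interior optimal stationary point (Section 2.4). For these we define an effective dimension $N$ by linear algebra and prove that the turnpike property holds exactly when $N\le4$. The largest recurrent local deviation of an $\varepsilon$-optimal solution has order
$$\varepsilon^{1-N/4}\quad (N<4),\qquad 1/\log(1/\varepsilon)\quad(N=4),\qquad 1\quad(N>4).$$
For pure diffusion in general position, with at least two state variables, $N=d+2$. The plane is then critical, and an example shows that an arbitrarily weak wind can destroy the turnpike property there.

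The model for this behaviour is the scalar inequality $v_t-\Delta v\ge v^2$. Its critical dimension $2$ comes from the work of Fujita [5] and Hayakawa [7], and the corresponding life spans were found by Lee and Ni [11]. Our upper estimates use the test function method of Mitidieri and Pohozaev [16], with differentiation in the radius as in Ikeda and Sobajima [8]. The use of curvature to obtain a quadratic loss is familiar from Cass's efficiency criterion [4]. What is added here is the reduction of the non-convex control problem to a vector inequality of this type, and matching upper and lower estimates for every choice of transport matrices, where in general there is no maximum principle.

Section 2 sets up the problem, and Section 3 states the results with examples. Section 4 contains four lemmas, from which the proofs are completed in Section 5.

## 2. Problem formulation and assumptions

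Let $n\ge1$ and $d\ge0$, and let $D,V_1,\dots,V_d$ be real $n\times n$ matrices. For $x=x(t,\xi)\in\mathbb R^n$ consider
$$\mathcal Lx:=\partial_tx+\sum_{j=1}^dV_j\,\partial_{\xi_j}x-D\Delta x\in a(x),\qquad t>0,\ \xi\in\mathbb R^d. \tag{1}$$
The mapping $a$ is defined on a compact convex set $\Omega\subset\mathbb R^n$. It is upper semi-continuous and has non-empty compact convex images. The utility $u:\Omega\to\mathbb R$ is continuous. These assumptions hold throughout.

For $d=0$, (1) is a differential inclusion. The setting of [15] reduces to this case by replacing $a$ with its convex hull $\operatorname{co}a$ and restricting it to a large ball.

### 2.1. Solutions to (1)

A solution $\mathbf x$ is a measurable function $x:(0,\infty)\times\mathbb R^d\to\Omega$ such that the distribution $\mathcal Lx$ is a bounded function satisfying (1) almost everywhere. No initial state is prescribed.

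### 2.2. Class $\mathcal A$ and stationary points

The set of stationary points $M=\{x\in\Omega:0\in a(x)\}$ is compact. Following [13, 15], we write $a\in\mathcal A$ if
$$0\notin\operatorname{co}a(A)\quad\text{for every convex set }A\subset\Omega\setminus M, \tag{A}$$
where $a(A)=\bigcup_{x\in A}a(x)$. The class contains all mappings with convex graph. It is also closed under multiplication by positive continuous functions of $x$, which in general destroys convexity of the graph.

Put $u^*=\sup_Mu$. A point $x^*\in M$ with $u(x^*)=u^*$ is an optimal stationary point (o.s.p.).

### 2.3. Objective functional

We maximize
$$J(\mathbf x)=\lim_{T\to\infty}\ \operatorname*{ess\,inf}_{t>T,\ \xi\in\mathbb R^d}u(x(t,\xi)). \tag{2}$$
A solution with $J(\mathbf x)=u^*$ is called optimal; Theorem 3.1 justifies the name.

Suppose that there is a unique o.s.p. $x^*$. Let $Q(t,\xi)$ be the unit cube in $\mathbb R^{1+d}$ centred at $(t,\xi)$, and put
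$$\rho(x)=|x-x^*|^2+|u(x)-u^*|,\qquad \operatorname{dev}(\mathbf x)=\limsup_{t\to\infty}\ \sup_{\xi}\int_{Q(t,\xi)}\rho(x).$$

**Definition 2.1.** The *turnpike property* holds if $\operatorname{dev}(\mathbf x)=0$ for every optimal solution. The *statistical turnpike property* holds if, for every optimal solution and every ball $B\subset\mathbb R^d$,
$$\lim_{T\to\infty}\frac1T\int_0^T\!\!\int_B\rho(x(t,\xi))\,d\xi\,dt=0 .$$

If the eigenvalues of $D$ have positive real parts, solutions are uniformly continuous for $t\ge1$ (see Section 5.2). In that case $\operatorname{dev}(\mathbf x)=0$ means that $x(t,\cdot)\to x^*$ uniformly.

The stability of the turnpike is measured by
$$\Theta(\varepsilon)=\sup\{\operatorname{dev}(\mathbf x):\ J(\mathbf x)\ge u^*-\varepsilon\}.$$

### 2.4. Regular problems

**Definition 2.2.** Problem (1), (2) is *regular* if $a\in\mathcal A$, $u$ is quasi-concave, there is a unique o.s.p. $x^*$, it lies in the interior of $\Omega$, and the following conditions hold.

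- **(R1)** $u$ is $C^2$ near $x^*$, the vector $p=\nabla u(x^*)$ is non-zero, and $\nabla^2u(x^*)$ is negative definite on $p^\perp$.
- **(R2)** Near $(x^*,0)$ the graph of $a$ is $\{(x,y):h(x,y)\ge0\}$, where $h$ is $C^2$, $h_x(x^*,0)\ne0$, and $q=h_y(x^*,0)\neq0$.
- **(R3)** Either the graph of $a$ is convex, or $a(x^*)$ is strictly convex and the bilinear form $h_{xy}(x^*,0)$ is non-degenerate on $p^\perp\times q^\perp$.

The vector $p$ is the marginal utility, and $q$ plays the role of a shadow price.

### 2.5. Effective dimension

For a regular problem, write $X=(t,\xi)\in\mathbb R^k$ with $k=d+1$, and let $S=\{0\}\times\mathbb R^d$. Define a linear map $\Lambda:p^\perp\to\mathbb R^k$ and a vector $b\in p^\perp$ by
$$\Lambda z=(q\cdot z,\ q\cdot V_1z,\dots,q\cdot V_dz),\qquad b\cdot z=q\cdot Dz\qquad(z\in p^\perp).$$
Put
$$E=\Lambda(p^\perp),\qquad F=\begin{cases}E,&b=0,\\E+S,&b\ne0,\end{cases}\qquad N=\dim E+\dim F. \tag{3}$$
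We call $N$ the *effective dimension*.

The *static effective dimension* $N_0$ is obtained in the same way from the operator $\mathcal L_0=\mathcal L-\partial_t$. That is, we take $k=d$ and $S=\mathbb R^d$, and omit the first component of $\Lambda$.

## 3. Main results

The first two theorems do not require regularity.

**Theorem 3.1.** (Upper bound) *Let $a\in\mathcal A$ and let $u$ be quasi-concave. Then $J(\mathbf x)\le u^*$ for every solution.*

**Theorem 3.2.** (Periodic habitat) *Let $a\in\mathcal A$, let $u$ be strictly quasi-concave, and let $x^*$ be the unique o.s.p. Suppose that the eigenvalues of $D$ have positive real parts. Then every optimal solution that is periodic in $\xi$ with respect to a full-rank lattice converges to $x^*$ uniformly as $t\to\infty$.*

For $d=0$ these are the two theorems of [15]. Without periodicity, Theorem 3.2 is false already on the line.

**Example 3.3.** Let $d=1$, $\mathcal L=\partial_t-\Delta$, $\Omega=[-1,1]^2$, and
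$$a(x)=\{x_2\}\times[-1,1],\qquad u(x)=x_2-x_2^2-x_1^4 .$$
The graph is convex, $u$ is strictly concave, and $x^*=0$.

Put $r=1+t^2+\xi^4$ and $g=\delta/r$, with $\delta>0$ small. Let $v$ be the space-time convolution of $g$ with the heat kernel, so that $\mathcal Lv=g$. The function $g$ is integrable and the kernel is at most $C(t^2+\xi^4)^{-1/4}$. Splitting the convolution at parabolic distance $r^{1/4}/4$ gives $0\le v\le C\delta r^{-1/4}$. Hence $u(v,g)\ge0$ for small $\delta$.

The sum $x(t,\xi)=\sum_{i\ge1}(v,g)(t-4^i,\xi)$ is a solution for small $\delta$. As $t\to\infty$, the sum of all terms except the one with $4^i$ nearest to $t$ tends to zero uniformly. Thus $\mathbf x$ is optimal. However, $x_2\ge\delta/2$ on every cube $Q(4^i,0)$.

This example is not regular. For regular problems there is a complete answer. For $0<\varepsilon\le1/2$ put
$$\theta_N(\varepsilon)=\begin{cases}\varepsilon^{1-N/4},&N\le3,\\ 1/\log(1/\varepsilon),&N=4,\\ 1,&N\ge5.\end{cases}$$

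**Theorem 3.4.** (Turnpike criterion) *A regular problem has the turnpike property if and only if $N\le4$. More precisely:*

*(i) There are $c,C>0$ such that, for all small $\varepsilon>0$,*
$$c\,\theta_N(\varepsilon)\le\Theta(\varepsilon)\le C\,\theta_N(\varepsilon).$$

*(ii) If $N\ge5$, there are a smooth optimal solution, a number $c>0$ and times $t_i\to\infty$ such that $u(x)\ge u^*+c$ on every cube $Q(t_i,0)$.*

**Theorem 3.5.** (Statistical turnpike criterion) *A regular problem has the statistical turnpike property if and only if $N_0\le4$. If $N_0\ge5$, there is a time-independent $C^2$ solution with $u(x)\ge u^*$ everywhere and $u(x)>u^*$ on an open set.*

For pure diffusion, (3) gives the following.

**Corollary 3.6.** *Consider a regular problem with all $V_j=0$. Suppose that neither $q$ nor $D^{\mathsf T}q$ is a multiple of $p$. Then $N=d+2$ and $N_0=d$, and the following table holds.*

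| $d$ | $0$ | $1$ | $2$ | $3,4$ | $\ge5$ |
|---|---|---|---|---|---|
| turnpike property | yes | yes | yes | no | no |
| statistical turnpike property | yes | yes | yes | yes | no |
| order of $\Theta(\varepsilon)$ | $\varepsilon^{1/2}$ | $\varepsilon^{1/4}$ | $1/\log(1/\varepsilon)$ | $1$ | $1$ |

The other cases of pure diffusion also follow from (3). If $D^{\mathsf T}q$ is a multiple of $p$, then $N\le2$ for every $d$; this includes $n=1$. If $q$ is a multiple of $p$ and $D^{\mathsf T}q$ is not, then $N=d$.

**Example 3.7.** (Wind in the plane) Let $n=3$ and $d=2$. Let $\Omega$ be the ball $|x|\le3$, and let $B$ be an orthogonal matrix with $Be_1=(e_2+e_3)/\sqrt2$. For any smooth positive function $\lambda$ put
$$a(x)=\lambda(x)\{Bx+v:\ |v|\le1\},\qquad u(x)=-|x-2e_1|^2 .$$
Then $a\in\mathcal A$, $M$ is the unit ball, and $x^*=e_1$. With $h=1-|y/\lambda(x)-Bx|^2$ the problem is regular, $p=2e_1$, and $q$ is a multiple of $e_2+e_3$.

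Take $D=I$, $V_1=\operatorname{diag}(0,0,w)$ and $V_2=0$. Thus a wind of speed $w$ carries the third component only. Up to a factor,
$$\Lambda z=(z_2+z_3,\ wz_3,\ 0).$$
For $w=0$ we get $N=4$, so all optimal solutions converge uniformly to $x^*$. For every $w\ne0$ we get $N=5$ and $N_0=3$, so the turnpike property fails while its statistical version holds. When $\lambda\equiv1$ this is a linear control system with a strictly concave quadratic utility.

## 4. Preliminary lemmas

In this section the problem is regular, $x^*=0$ and $u^*=0$. The letters $c,C$ denote positive constants depending only on the data. We put
$$L=\{x\in\Omega:u(x)\ge0\},\qquad e=p/|p|^2 .$$
Since $0$ maximizes $u$ on $M$ and $p\neq0$, we have $h(0,0)=0$, and $h_x(0,0)$ is a negative multiple of $p$. Multiplying $h$ by a positive constant, which changes neither $N$ nor $N_0$, we may assume that
$$h(x,y)=q\cdot y-p\cdot x+O(|x|^2+|y|^2). \tag{4}$$

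The first lemma turns condition (A) into a quantitative inequality.

**Lemma 4.1.** *There are $K,\varepsilon_0>0$ such that*
$$|x|^2+|p\cdot x|\le K(q\cdot y+5\varepsilon) \tag{5}$$
*whenever $0\le\varepsilon\le\varepsilon_0$, $u(x)\ge-\varepsilon$ and $y\in a(x)$.*

**Proof.** Write $s=p\cdot x$ and $m(x)=\min_{y\in a(x)}q\cdot y$. The function $m$ is lower semi-continuous. By (R1), $u(x)\le s+Cs^2-c|x|^2$ near $0$, and therefore
$$u(x)\le s+|s|/2-c|x|^2\quad\text{near }0. \tag{6}$$
Since $L$ is convex, applying (6) to small multiples of $x$ shows that $p\cdot x>0$ on $L\setminus\{0\}$. We claim that
$$m>0\ \text{ on }L\setminus\{0\},\qquad m(x)\ge\min\{s/2,\,2s\}\ \text{ near }0. \tag{7}$$

If the graph is convex, then $h(\tau x,\tau y)\ge0$ for $y\in a(x)$ and small $\tau>0$. By (4), $m(x)\ge s$, which gives (7). In steps (i)–(iv) we assume the second alternative in (R3).

Let $B$ be a small open ball about $0$, and put
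$$\Sigma=\{x\in B:h(x,0)=0\},\qquad \nu(x)=h_y(x,0)/|h_y(x,0)| .$$
By (R3) and the inverse function theorem, $\nu$ maps the hypersurface $\Sigma$ homeomorphically onto a neighbourhood of $q/|q|$ in the unit sphere.

(i) Let $A\subset\Omega\setminus M$ be convex. By (A), there is a unit vector $q'$ with $q'\cdot y\ge0$ on $a(A)$. We show that $q'=\nu(x')$ for every $x'\in\Sigma\cap\overline A$.

If $\nu(x')\cdot w>0$, then $h(x',\tau w)>0$ for some small $\tau>0$. Thus $\tau w\in a(x)$ for $x\in A$ close to $x'$, and so $q'\cdot w\ge0$. As $w$ is an arbitrary point of an open half-space, $q'=\nu(x')$.

(ii) The set $M\cap B$ is convex. Otherwise some open segment in $B\setminus M$ would have two distinct endpoints in $\Sigma$. By (i), $\nu$ would take the same value at both, contrary to its injectivity.

It now follows from (4) that $p\cdot x\le0$ on $M\cap B$. Applying (i) to the opposite open half-ball, we obtain
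$$m(x)\ge0\quad\text{for }x\in B,\ p\cdot x>0. \tag{8}$$

(iii) Fix $x\in L\setminus\{0\}$. The segment $(0,x]$ misses $M$, because the o.s.p. is unique. The segment $(x',x]$ also misses $M$ for all $x'\in\Sigma$ near $0$. Indeed, $h(\cdot,0)$ strictly decreases along an initial part of fixed length, since $p\cdot x>0$, and the rest misses $M$ by compactness.

By (i), each $y\in a(x)$ has a non-negative scalar product with all unit vectors near $q/|q|$. Since $y\ne0$, this forces $q\cdot y>0$. This proves the first part of (7).

(iv) Let $y$ be a minimizer of $q\cdot y$ on $a(x)$. Then $y\to0$ as $x\to0$. To see this, note that $\limsup_{x\to0}m(x)\le0$ by (4), that $a$ is upper semi-continuous, and that $0$ is the only minimizer on the strictly convex set $a(0)$.

For $\lambda\in\{1/2,2\}$ consider the path
$$\tau\mapsto\big(x+\tau e,\ y+\lambda\tau q/|q|^2\big).$$
For small $x$ and $\tau$, the derivative of $h$ along this path has the sign of $\lambda-1$.

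If $s>0$, take $\lambda=1/2$ and $-s<\tau<0$. If $s\le0$, take $\lambda=2$ and $\tau$ slightly larger than $-s$. In both cases the point lies in the graph and $p\cdot(x+\tau e)>0$. By (8), $q\cdot y+\lambda\tau\ge0$. Letting $\tau\downarrow-s$ gives $m(x)\ge\lambda s$, which completes (7).

(v) We deduce (5). Let $x$ be near $0$ with $u(x)\ge-\varepsilon$. If $s\ge0$, then (6) and (7) give
$$|x|^2+s\le C(s+\varepsilon)\le C(2m(x)+\varepsilon).$$
If $s<0$, they give $c|x|^2+|s|/2\le\varepsilon$ and $m(x)\ge-4\varepsilon$. In both cases (5) follows.

Outside this neighbourhood of $0$, the first part of (7), lower semi-continuity and compactness give $m\ge c$ on $\{u\ge-\varepsilon_0\}$ for small $\varepsilon_0$. Thus (5) holds there too. $\square$

We enlarge $K$ so that also $|x|^2+|p\cdot x|\le K$ on $\Omega$.

The next three lemmas and their proofs apply equally to $(\mathcal L,N)$ and to $(\mathcal L_0,N_0)$, with the corresponding $k,S,\Lambda,E,F$. Let $G=F\cap E^\perp$, and write $X=X_E+X_G+X'$ for the orthogonal decomposition $\mathbb R^k=E\oplus G\oplus F^\perp$. Then
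$$N=2\dim E+\dim G .$$
For a function $z$ with values in $p^\perp$,
$$q\cdot\mathcal Lz=\mathcal Pz:=\operatorname{div}(\Lambda z)-\Delta_S(b\cdot z),$$
where $\Delta_S$ is the Laplacian along $S$. The operator $\mathcal P$ differentiates only along $F$, and its first-order part only along $E$. Let $Q$ be the unit cube centred at $0\in\mathbb R^k$.

**Lemma 4.2.** *Let $0<\varepsilon\le1/2$. Suppose that measurable functions $x:\mathbb R^k\to\mathbb R^n$ and $g:\mathbb R^k\to\mathbb R$ satisfy*
$$|x|^2+|p\cdot x|\le g\le K,\qquad g\le K(q\cdot\mathcal Lx+\varepsilon), \tag{9}$$
*the last inequality in the sense of distributions. Then $\int_Qg\le C\theta_N(\varepsilon)$.*

**Proof.** For $N\ge5$ there is nothing to prove, so let $N\le4$. Write $x=z+se$ with $z\in p^\perp$. Then $|z|^2\le g$ and $|s|\le g$.

For $R\ge1$ and $0<\eta<1$ put
$$r=1+|X_E|^2+|X_G|^4,\qquad \varphi_R=\Big(1+\frac r{R^4}\Big)^{-2}\exp\Big(-\sqrt{1+\eta^2|X'|^2}\Big),\qquad Y(R)=\int g\varphi_R .$$
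We have $|\nabla_Er|+|\nabla^2r|\le Cr^{1/2}$ and $|\nabla r|\le Cr^{3/4}$. Consequently
$$|\nabla\varphi_R|+|\nabla^2\varphi_R|\le C(\eta+R^{-1})\varphi_R, \tag{10}$$
$$|\nabla_E\varphi_R|+|\nabla_F^2\varphi_R|\le \frac{Cr^{1/2}}{R^4+r}\varphi_R,\qquad R\,\partial_R\varphi_R=\frac{8r}{R^4+r}\varphi_R . \tag{11}$$
Since $N<8$, the function $\varphi_R$ is integrable, and so are its first two derivatives. It can therefore be used as a test function in (9).

By (10), the contribution of $se$ is at most $C(\eta+R^{-1})Y(R)$. Fix $\eta$ and $R_0$ so that this is at most $Y(R)/2$ for $R\ge R_0$. With $\eta$ fixed, scaling gives $\int\varphi_R\le CR^N$.

By (11) and the Cauchy–Schwarz inequality, the contribution of $z$ is at most
$$C\int\frac{|z|\,r^{1/2}}{R^4+r}\varphi_R\le C\Big(\int\frac{g\,r\,\varphi_R}{R^4+r}\Big)^{1/2}\Big(\int\frac{\varphi_R}{R^4}\Big)^{1/2}\le C\big(R^{N-3}Y'(R)\big)^{1/2}.$$
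Hence, for a constant $C_0$,
$$Y(R)\le C_0\big(R^{N-3}Y'(R)\big)^{1/2}+C_0\varepsilon R^N,\qquad R\ge R_0 .$$

Let $R_1>R_0$. The function $Y$ is non-decreasing. So either $Y(R_0)\le2C_0\varepsilon R_1^N$, or $Y>0$ and $(-1/Y)'\ge cR^{3-N}$ throughout $[R_0,R_1]$. In either case
$$Y(R_0)\le C\varepsilon R_1^N+C\Big(\int_{R_0}^{R_1}R^{3-N}dR\Big)^{-1}.$$
Take $R_1=2R_0\varepsilon^{-1/4}$ if $N<4$, and $R_1=R_0\varepsilon^{-1/8}$ if $N=4$. Then $Y(R_0)\le C\theta_N(\varepsilon)$. Since $\varphi_{R_0}\ge c$ on $Q$, the lemma follows. $\square$

The next lemma provides the matching construction. For a smooth function $f$ we use the pointwise notation $[f]=\sum_{i=0}^3|\nabla^if|$.

**Lemma 4.3.** *For every $\delta\in(0,1)$ and $\varepsilon\in(0,1/2]$ there are smooth compactly supported functions $z:\mathbb R^k\to p^\perp$ and $g:\mathbb R^k\to[0,\delta]$ such that*
$$\mathcal Pz\ge g-\varepsilon,\qquad[z]^2\le\delta g+\varepsilon,\qquad[g]\le Cg+\varepsilon, \tag{12}$$
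$$g\ge c_\delta\,\theta_N(\varepsilon)\quad\text{on }Q. \tag{13}$$
*Here $C$ is independent of $\delta$ and $\varepsilon$, and $c_\delta>0$ is independent of $\varepsilon$.*

**Proof.** It suffices to find smooth functions on $F$, not necessarily of compact support, such that
$$0\le g\le\delta,\qquad\mathcal Pz\ge g-\varepsilon/2,\qquad[z]^2\le\delta g,\qquad[g]\le Cg, \tag{14}$$
and such that (13) holds on the projection of $Q$. Indeed, extend them to be constant along $F^\perp$ and multiply them by $\omega(X/R)$, where $\omega\in C_c^\infty(\mathbb R^k;[0,1])$ equals $1$ near $0$. Since $[z]$ and $[g]$ are bounded, all terms containing derivatives of $\omega(X/R)$ are uniformly $O(1/R)$. Thus (12) and (13) hold for large $R$.

If $N=0$, take $z=0$ and $g=\delta\varepsilon/2$. For $N\ge1$ we use an anisotropic Littlewood–Paley decomposition on $F$.

(i) *Weights.* For an integer $j$ put $H_jX=4^jX_E+2^jX_G$, so that $\det H_j=2^{jN}$. For a function $f$ on $F$ put $f_j=2^{-jN}f\circ H_{-j}$. Then $\widehat{f_j}=\hat f\circ H_j$.

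Choose a non-zero, non-negative Schwartz function whose Fourier transform is supported in the unit ball. Let $\chi$ be its convolution with $(1+|X|)^{-N-1}$, normalized by $\int\chi=1$. Then $\chi$ is bounded above and below by positive multiples of $(1+|X|)^{-N-1}$. Also $[\chi]\le C\chi$ and $\chi*\chi\le C\chi$.

For $i\ge0$ we have $|H_iX|\ge2^i|X|$, so $\chi_{-i}\le C\chi$ outside the unit ball. Splitting the convolution at that ball gives $\chi_{-i}*\chi\le C\chi$. After rescaling,
$$\chi_j*\chi_l\le C\chi_l,\qquad[\chi_j]\le C\chi_j,\qquad\chi_j\le C2^{-jN}\qquad(0\le j\le l). \tag{15}$$

(ii) *Inversion of $\mathcal P$ at one scale.* The symbol of $\mathcal P$ is the complex vector
$$\sigma(\zeta)=\mathrm i\Lambda^{\mathsf T}\zeta+|\zeta_S|^2b,\qquad\zeta\in F,$$
where $\zeta_S$ is the orthogonal projection onto $S$. For $l\ge0$ put
$$\sigma^l(\zeta)=4^l\sigma(H_{-l}\zeta)=\mathrm i\Lambda^{\mathsf T}\zeta_E+\big|(\zeta_G+2^{-l}\zeta_E)_S\big|^2b .$$
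These polynomials, and their limit as $l\to\infty$, vanish only at $\zeta=0$. Indeed, vanishing of the imaginary part gives $\zeta_E=0$. If $b=0$, then $G=\{0\}$. If $b\ne0$, vanishing of the real part makes $\zeta_G$ orthogonal to $E+S=F$, so again $\zeta_G=0$.

Choose a real Schwartz function $\Phi$ with $\hat\Phi$ compactly supported and equal to $1$ on the unit ball. Put $\Psi=\Phi-\Phi_1$. Then $\hat\Psi$ has compact support not containing $0$. The functions $W^l$ defined by
$$\widehat{W^l}=\overline{\sigma^l}\,|\sigma^l|^{-2}\,\hat\Psi$$
therefore form a bounded family in the Schwartz space. They are real and take values in $p^\perp$, because $\sigma^l(-\zeta)=\overline{\sigma^l(\zeta)}$. The functions $Z^l=4^l(W^l)_l$ satisfy
$$\mathcal PZ^l=\Psi_l=\Phi_l-\Phi_{l+1},\qquad[Z^l]\le C4^l\chi_l . \tag{16}$$

(iii) *Summation over scales.* Let $\ell$ be the least integer with $16^{-\ell}\le\varepsilon$. Put
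$$I=\sum_{l=0}^\ell2^{l(4-N)},\qquad w_j=4^j\sum_{l=j}^\ell2^{l(2-N)}\quad(0\le j\le\ell).$$
Summing geometric series gives
$$\sum_jw_j\le\tfrac43I,\qquad c\,\theta_N(\varepsilon)\le\frac1I\le1,\qquad\frac{2^{-\ell N}}I\le16^{-\ell}\le\varepsilon. \tag{17}$$
For $\gamma>0$ to be chosen, let $\mu=\gamma/I$. Put $m_0=\mu+\mu w_0/I$, and $m_j=\mu w_j/I$ for $1\le j\le\ell$. Then $\sum_jm_j\le3\mu$. Define
$$g=\sum_{j=0}^\ell m_j\chi_j,\qquad z=\sum_{0\le j\le l\le\ell}m_j\,Z^l*\chi_j .$$
By (15), $\mu\chi\le g\le C\gamma$ and $[g]\le Cg$.

Since $\Phi_j*\chi_j=\chi_j$, the sum over $l$ telescopes under $\mathcal P$. By (16) and (17),
$$\mathcal Pz=g-\Phi_{\ell+1}*g\ge g-C\mu2^{-\ell N}\ge g-C\gamma\varepsilon .$$
Finally, (15) and (16) give $[z]\le C\mu\sum_{l=0}^\ell4^l\chi_l$. Hence
$$[z]^2\le C\mu^2\sum_{j=0}^\ell4^j\chi_j\sum_{l=j}^\ell4^l\chi_l\le C\mu^2\sum_{j=0}^\ell w_j\chi_j\le C\mu I\,g=C\gamma g .$$
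Taking $\gamma$ to be a small multiple of $\delta$ gives (14). The bound (13) follows from $g\ge\mu\chi$ and (17). $\square$

A translate of a pair $(z,g)$ from Lemma 4.3 will be called a *$(\delta,\varepsilon)$-pulse*. The last lemma turns pulses into solutions.

**Lemma 4.4.** *There are $\kappa,\delta\in(0,1)$ and $K_1\ge2$ with the following property. Let $(z^i,g^i)$ be a family, possibly empty, of $(\delta,\varepsilon_i)$-pulses whose supports are disjoint and form a locally finite family. Let $\beta$ be a smooth function of $t$, constant in the static case, such that*
$$0<\beta\le\delta,\qquad|\beta'|\le\kappa\beta,\qquad\beta\ge K_1\varepsilon_i\ \text{ on the support of }(z^i,g^i).$$
*Put $z=\sum z^i$, $g=\sum g^i$ and $x=z+(\kappa g-\beta)e$. Then everywhere*
$$\mathcal Lx\in a(x),\qquad u(x)\ge\tfrac\kappa2g-2\beta. \tag{18}$$

**Proof.** Fix a point. Let $\varepsilon=\varepsilon_i$ if it lies in the $i$-th support, and $\varepsilon=0$ if it lies in none. Then (12) holds at this point and $\varepsilon\le\delta$. The constants below do not depend on $\kappa$, $\delta$ or $K_1$.

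With $y=\mathcal Lx$ we have
$$|x|^2+|y|^2\le C([z]^2+[g]^2+\beta^2)\le C(\delta g+\delta\beta+\varepsilon)\le C\delta .$$
For small $\delta$, therefore, $(x,y)$ lies in the neighbourhood where (R1) and (R2) apply. Next, $p\cdot x=\kappa g-\beta$, and
$$q\cdot y=\mathcal Pz+\kappa\,q\cdot\mathcal L(ge)-\beta'\,q\cdot e\ge g-C\kappa(g+\beta)-C\varepsilon .$$
By (4) and Taylor's formula for $u$, there is a constant $C_1\ge1$ such that
$$h(x,y)\ge(1-C_1\kappa-C_1\delta)(g+\beta)-C_1\varepsilon,$$
$$u(x)\ge\kappa g-\beta-C_1\delta(g+\beta)-C_1\varepsilon .$$
Choose $\kappa\le1/(4C_1)$, then $\delta\le\kappa/(2C_1)$ sufficiently small, and let $K_1=2C_1$. Then $C_1\varepsilon\le\beta/2$. Hence $h(x,y)\ge0$, and (18) follows. $\square$

## 5. Proofs of main theorems

### 5.1. Proof of Theorem 3.1

Suppose that $J(\mathbf x)>\alpha>u^*$ for some real $\alpha$. The set $A=\{u\ge\alpha\}$ is compact, convex and disjoint from $M$. By (A), the compact convex set $\operatorname{co}a(A)$ does not contain $0$. Thus there is a vector $q'$ with $q'\cdot\mathcal Lx\ge1$ almost everywhere for large $t$.

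Test this inequality with $\varphi(t/R,\xi/R)$, where $\varphi\ge0$ is a non-zero smooth function with compact support in $\{t>1\}$. We obtain $R^{d+1}\le CR^d$ for all large $R$, a contradiction. $\square$

### 5.2. Proof of Theorem 3.2

Take $x^*=0$, $u^*=0$ and $L=\{u\ge0\}$. We use the interior estimate for parabolic systems [9, Chapter VII]. It states that if $x$ and $\mathcal Lx$ are bounded on a unit cube and $1<r<\infty$, then the $L^r$ norms of $\partial_tx$, $\nabla_\xi x$ and $\nabla_\xi^2x$ on the concentric cube of half the size are at most $C_r(\|x\|_\infty+\|\mathcal Lx\|_\infty)$. In particular, solutions are uniformly Hölder continuous for $t\ge1$.

Let $P$ be the set of locally uniform limits of translates $x(t_i+\cdot,\cdot)$ with $t_i\to\infty$. It is non-empty, compact and invariant under time shifts. Its elements are periodic in $\xi$ and take values in $L$. They satisfy (1) on all of $\mathbb R^{1+d}$. This follows from the convergence theorem [1, Section 1.4]: for an upper semi-continuous mapping with compact convex images, the relation $y\in a(x)$ is preserved when $x$ converges pointwise and $y$ converges weakly in $L^1_{\rm loc}$.

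By strict quasi-concavity, $L\setminus\{0\}$ is convex. It misses $M$, so the convex set $\Gamma=\operatorname{co}a(L\setminus\{0\})$ does not contain $0$.

Let $v\in P$, $v\not\equiv0$, and put $y=\mathcal Lv$. By the Sobolev regularity above, $y=0$ almost everywhere on $\{v=0\}$. On the non-empty open set $\{v\ne0\}$ we have $y\in\Gamma$ almost everywhere.

Let $W$ be the smallest subspace containing almost all values of $y$. Separating $0$ from $\Gamma\cap W$ inside $W$, we find a non-zero $q'\in W$ with $q'\cdot y\ge0$ almost everywhere. By minimality of $W$, the function $q'\cdot y$ is not almost everywhere zero. Integrating $\mathcal Lv=y$ over a period cell $\Pi$, we see that
$$t\mapsto\int_\Pi q'\cdot v(t,\xi)\,d\xi$$
is non-decreasing and not constant. Therefore the $\alpha$- and $\omega$-limit sets of $v$ under time shifts are disjoint.

For a point of a minimal set these two limit sets coincide. Hence the only minimal subset of $P$ is $\{0\}$. Every limit set contains a minimal set, so both limit sets of any $v\in P$ contain $0$. By the preceding paragraph, $v\equiv0$. Thus $P=\{0\}$, and periodicity gives uniform convergence. $\square$

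### 5.3. Proof of Theorem 3.4

We use the normalizations of Section 4.

*Upper estimate.* Let $J(\mathbf x)\ge-\varepsilon$ with $\varepsilon>0$ small. Then $u(x)\ge-2\varepsilon$ almost everywhere for large $t$. By Lemma 4.1, the function $g=|x|^2+|p\cdot x|$ satisfies there
$$g\le K(q\cdot\mathcal Lx+10\varepsilon).$$
Choose $(t_i,\xi_i)$ with $t_i\to\infty$ and $\int_{Q(t_i,\xi_i)}\rho(x)\to\operatorname{dev}(\mathbf x)$. Extend $(x,g)$ by zero to negative times, and translate $(t_i,\xi_i)$ to the origin. A subsequence of the translates converges weak-$*$ in $L^\infty$ to a pair $(\bar x,\bar g)$.

Since $|x|^2+|p\cdot x|$ is convex and $\mathcal L$ is linear, this pair satisfies (9) on $\mathbb R^{1+d}$, with $10\varepsilon$ in place of $\varepsilon$. By (R1) and compactness, $\rho(x)\le C(|x|^2+|p\cdot x|)$ on $\Omega$. Lemma 4.2 now gives
$$\operatorname{dev}(\mathbf x)\le C\int_Q\bar g\le C\theta_N(\varepsilon).$$
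If $N\le4$ and $\mathbf x$ is optimal, letting $\varepsilon\to0$ gives $\operatorname{dev}(\mathbf x)=0$.

*Lower estimate.* Apply Lemma 4.4 with $\beta=\varepsilon/2$. If $N=0$, use no pulses. The constant solution $x=-\varepsilon e/2$ has $-\varepsilon\le u(x)\le-\varepsilon/4$ for small $\varepsilon$, so $\Theta(\varepsilon)\ge\varepsilon/4$.

If $N\ge1$, repeat one $(\delta,\varepsilon/(2K_1))$-pulse periodically in time, with disjoint supports. By (18), $J(\mathbf x)\ge-\varepsilon$. By (13) and (18),
$$\operatorname{dev}(\mathbf x)\ge c\,\theta_N(\varepsilon)-\varepsilon .$$
Since $\varepsilon=o(\theta_N(\varepsilon))$ for $N\ge1$, this proves (i).

*Failure for $N\ge5$.* Put $\varepsilon_i=2^{-i}\delta/K_1$ for $i\ge1$. Place a $(\delta,\varepsilon_i)$-pulse at $(t_i,0)$, and let $I_i$ be a compact interval containing the time projection of its support. Choose the $t_i$ successively so that the gaps between these intervals exceed $2/\kappa$.

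There is then a smooth non-increasing function $\beta$ with $0<\beta\le\delta$, $\beta=2^{-i}\delta$ on $I_i$, and $|\beta'|\le\kappa\beta$. Lemma 4.4 gives a smooth solution with $u(x)\ge-2\beta(t)$. Since $\beta(t)\to0$, it is optimal by Theorem 3.1.

As $\theta_N\equiv1$, (13) and (18) give
$$u(x)\ge\kappa c_\delta/2-2^{1-i}\delta\quad\text{on }Q(t_i,0).$$
Discarding finitely many indices proves (ii). In particular $\operatorname{dev}(\mathbf x)>0$, so the turnpike property fails. $\square$

### 5.4. Proof of Theorem 3.5

Let $N_0\le4$, let $\mathbf x$ be optimal, and put $g=|x|^2+|p\cdot x|$. Let $(\bar x,\bar g)$ be any weak-$*$ limit in $L^\infty(\mathbb R^d)$ of the averages $T^{-1}\int_0^T(x,g)\,dt$ along a sequence $T\to\infty$. By convexity,
$$|\bar x|^2+|p\cdot\bar x|\le\bar g\le K .$$

For each small $\varepsilon>0$, Lemma 4.1 gives $g\le K(q\cdot\mathcal Lx+\varepsilon)$ for $t>T_\varepsilon$. Test this with $T^{-1}\omega_T(t)\varphi(\xi)$. Here $\varphi\ge0$ is a test function, and $\omega_T$ is a cut-off supported in $(T_\varepsilon,T)$, equal to $1$ on $[T_\varepsilon+1,T-1]$, with $0\le\omega_T\le1$ and $\int|\omega_T'|\le2$. The time derivative contributes $O(1/T)$, so in the limit
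$$\bar g\le K(q\cdot\mathcal L_0\bar x+\varepsilon).$$
By the static form of Lemma 4.2, applied to translates, the integral of $\bar g$ over any unit cube is at most $C\theta_{N_0}(\varepsilon)$. Letting $\varepsilon\to0$ gives $\bar g=0$. This holds for every weak-$*$ limit, and $\rho(x)\le Cg$. The statistical turnpike property follows.

Now let $N_0\ge5$. Apply the static form of Lemma 4.4 to one $(\delta,\varepsilon)$-pulse, with $\beta=K_1\varepsilon$ and $\varepsilon$ small. We obtain time-independent solutions $x^\varepsilon$ with
$$u(x^\varepsilon)\ge-2K_1\varepsilon\ \text{ on }\mathbb R^d,\qquad u(x^\varepsilon)\ge\kappa c_\delta/2-2K_1\varepsilon\ \text{ on }Q .$$
By (12), they are bounded in $C^3(\mathbb R^d)$ independently of $\varepsilon$. Along a sequence $\varepsilon\to0$ they converge in $C^2_{\rm loc}$, and the limit $x$ is a solution because the graph of $a$ is closed.

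This solution has $u(x)\ge0$ everywhere and $u(x)\ge\kappa c_\delta/2$ on $Q$. It is optimal by Theorem 3.1, and it violates the statistical turnpike property. $\square$

## References

[1] J.-P. Aubin and A. Cellina. *Differential Inclusions*. Springer, Berlin, 1984.

[2] R. Boucekkine, C. Camacho, and G. Fabbri. Spatial dynamics and convergence: the spatial AK model. *Journal of Economic Theory*, 148:2719–2736, 2013.

[3] W. Brock and A. Xepapadeas. Diffusion-induced instability and pattern formation in infinite horizon recursive optimal control. *Journal of Economic Dynamics and Control*, 32:2745–2787, 2008.

[4] D. Cass. On capital overaccumulation in the aggregative, neoclassical model of economic growth: a complete characterization. *Journal of Economic Theory*, 4:200–223, 1972.

[5] H. Fujita. On the blowing up of solutions of the Cauchy problem for $u_t=\Delta u+u^{1+\alpha}$. *J. Fac. Sci. Univ. Tokyo Sect. I*, 13:109–124, 1966.

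[6] B. Geshkovski and E. Zuazua. Turnpike in optimal control of PDEs, ResNets, and beyond. *Acta Numerica*, 31:135–263, 2022.

[7] K. Hayakawa. On nonexistence of global solutions of some semilinear parabolic differential equations. *Proc. Japan Acad.*, 49:503–505, 1973.

[8] M. Ikeda and M. Sobajima. Sharp upper bound for lifespan of solutions to some critical semilinear parabolic, dispersive and hyperbolic equations via a test function method. *Nonlinear Analysis*, 182:57–74, 2019.

[9] O.A. Ladyzhenskaya, V.A. Solonnikov, and N.N. Ural'tseva. *Linear and Quasi-linear Equations of Parabolic Type*. American Mathematical Society, Providence, 1968.

[10] D. La Torre, D. Liuzzi, and S. Marsiglio. Pollution diffusion and abatement activities across space and over time. *Mathematical Social Sciences*, 78:48–63, 2015.

[11] T.-Y. Lee and W.-M. Ni. Global existence, large time behavior and life span of solutions of a semilinear parabolic Cauchy problem. *Trans. Amer. Math. Soc.*, 333:365–378, 1992.

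[12] P. Leonetti and M. Caprio. Turnpike in infinite dimension. arXiv:2012.06808.

[13] M.A. Mamedov. Asymptotical optimal paths in models with environment pollution being taken into account. *Optimization (Novosibirsk)*, 36(53):101–112, 1985 (in Russian).

[14] M.A. Mamedov and S. Pehlivan. Statistical cluster points and turnpike theorem in nonconvex problems. *J. Math. Anal. Appl.*, 256:686–693, 2001.

[15] M. Mammadov and R.J. Evans. Turnpike theorem for terminal functionals in infinite horizon optimal control problems. *J. Math. Anal. Appl.*, 2015. doi:10.1016/j.jmaa.2015.03.048.

[16] E. Mitidieri and S.I. Pohozaev. A priori estimates and blow-up of solutions to nonlinear partial differential equations and inequalities. *Proc. Steklov Inst. Math.*, 234, 2001.

[17] D. Pighin. The turnpike property in semilinear control. arXiv:2004.03269.

[18] E. Trélat and C. Zhang. Integral and measure-turnpike properties for infinite-dimensional optimal control systems. arXiv:1705.02762.

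[19] E. Trélat and E. Zuazua. Turnpike in optimal control and beyond: a survey. arXiv:2503.20342.
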